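# Sharp Decay of the Parameter-Shift Bias in Continuous-Time Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum averages gradients taken at old parameters, so it is a biased estimate of the current gradient. Yao et al. bound this *parameter-shift bias*, in a diffusion model with constant isotropic noise, by a constant that grows with the noise. We determine how far their bound can be improved in the same model. Under their assumptions, any positive noise level makes the bias of exponential averaging tend to zero. Its worst case decays as $t^{-1/2}$ on smooth losses with bounded gradient, and as $t^{-3/2}$, up to logarithms, on smooth losses that are bounded below. Neither convexity nor a stationary distribution is needed. On explicit parameter ranges, we construct losses that match the upper bounds up to absolute constants. The upper bounds follow from one inequality that controls the bias by the variance and the decrease of the loss. This inequality is an uncertainty relation for underdamped Langevin dynamics, and a three-dimensional loss that works as a clock shows that its dependence on curvature is optimal.

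## 1. Introduction

Momentum [2] is part of nearly every optimizer in deep learning. Viewed as a filter, it suppresses gradient noise, but it lags behind the gradient as the parameters move. Standard analyses bound the lag by the smoothness constant times the distance travelled during the filter's memory [4].

Yao et al. [1] carry out this analysis for a stochastic differential equation (SDE). Their Theorem 2.3 bounds the bias as $t\to\infty$. The bound increases with the noise and diverges as the momentum coefficient tends to one. They read it as a bias–variance dilemma, which motivates their adaptive filter SGDF. They give no lower bound, and they propose relating gradient statistics to moments of the loss as future work.

We start from the observation that the bias is a multiple of the time derivative of the mean momentum. A large bias at time $t$ therefore requires independent runs to change their momentum at nearly the same moment. Noise puts the runs out of step, and keeping them in step uses up loss. Quantifying this cost gives our upper bounds. Designing losses that keep time as cheaply as possible gives our lower bounds.

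Our contributions, all for the SDE of [1], are as follows:

- We bound the bias by the variance and the decrease of the loss, for every smooth loss (Sec. 3.1).
- We show that both parameter-shift terms can be deleted from the asymptotic bound of [1]. For bounded gradients, small learning rates and moderate noise, we find the finite-time worst case up to absolute constants (Sec. 3.2).
- For losses bounded below we prove the rate $t^{-3/2}$, up to logarithms. On explicit time ranges the bound is sharp in every parameter (Sec. 3.3).
- We construct the extremal losses, including a resonant clock for large curvature in dimension at least three (Sec. 4).

## 2. The Bias of Momentum

### 2.1 Bias and Variance

Throughout, $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on the number $\kappa$ defined below. In hypotheses, $C$ and $C_\kappa$ are sufficiently large. We write $a\asymp b$ if $cb\le a\le Cb$.

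**Definition 2.1** ([1]). Let $\alpha,\sigma>0$ and $\beta\in[0,1)$. The exponential moving average (EMA) dynamics is
$$
\mathrm dm=-(1-\beta)\big(m-\nabla f(\theta)\big)\mathrm dt+(1-\beta)\sigma\,\mathrm dW,\qquad \mathrm d\theta=-\alpha m\,\mathrm dt, \tag{1}
$$
where $m(0)=0$, $\theta(0)=\theta_0$, and $W$ is a standard $d$-dimensional Brownian motion. Its bias is
$$\mathrm{Bias}(t)=\mathbb E\,m(t)-\mathbb E\nabla f(\theta(t)).$$

Taking expectations in (1) gives the following identity.

**Lemma 2.2.** $\mathrm{Bias}(t)=-\frac1{1-\beta}\frac{\mathrm d}{\mathrm dt}\mathbb E\,m(t)$.

We use the quantities
$$
\tau=(1-\beta)t,\qquad \kappa=\frac{\alpha L}{1-\beta},\qquad \rho=\sigma\sqrt{\frac{1-\beta}{2}},\qquad \ell(\tau)=d\log\big((2+\kappa)\tau\big).
$$
Here $\tau$ counts memory lengths, $\kappa$ is the effective curvature, and $\rho$ is the noise level of one coordinate of $m$.

If $\|\nabla f\|\le G$, the EMA bound of [1], with total noise variance $d\sigma^2$, reads
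$$
\limsup_{t\to\infty}\|\mathrm{Bias}(t)\|\le\kappa\,(G+\rho\sqrt d). \tag{2}
$$
The bias never exceeds $2G$, so (2) is informative only for $\kappa<2$.

To measure how far (2) can be improved, define
$$
\mathcal B_G(t)=\sup_{\|\nabla f\|\le G}\ \sup_{t'\ge t}\|\mathrm{Bias}(t')\|,\qquad
\mathcal B_\Delta(t)=\sup_{f(\theta_0)-\inf f\le\Delta}\ \sup_{t'\ge t}\|\mathrm{Bias}(t')\|.
$$
Both outer suprema range over $L$-smooth losses on $\mathbb R^d$. Let $\Gamma=2\Delta/(\alpha\sigma^2)$ be the normalized loss gap. Table 1 lists the answers.

**Table 1.** Worst-case EMA bias up to absolute constants, on the ranges given in Sec. 3.

| Class | Regime | Worst-case bias |
|---|---|---|
| Bounded gradient | $\kappa\le1$ | $G\min\{\kappa,\ G/(\rho\sqrt\tau)\}$ |
| Bounded below | $\kappa\le1$ | $\rho\,\Gamma^{5/4}\tau^{-3/2}$ |
| Bounded below | $\kappa\ge1$, $d\ge3$ | $\rho\,\kappa^{3/4}\Gamma^{5/4}\tau^{-3/2}$ |

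## 3. Method

### 3.1 A Speed Limit for Momentum

In the time $s=(1-\beta)t$, put $x=\theta/r_0$, $v=-m/\rho$ and $U(x)=2f(r_0x)/(\alpha\sigma^2)$, where $r_0=\alpha\rho/(1-\beta)$. Then (1) becomes the underdamped Langevin equation
$$
\mathrm dx=v\,\mathrm ds,\qquad \mathrm dv=-(v+\nabla U(x))\,\mathrm ds+\sqrt2\,\mathrm dB. \tag{3}
$$
The gradient $\nabla U=\nabla f/\rho$ is $\kappa$-Lipschitz in $x$, and $\mathrm{Bias}(t)=\rho\,\partial_\tau\mathbb E v_\tau$.

Write $z=(x,v)$, $H(z)=U(x)+|v|^2/2$ and $\delta=(1+\kappa)^{-1/2}$. Let $p_s$ be the density of $z_s$. The free energy and the entropy produced after time $\delta$ are
$$
\mathcal F(s)=\mathbb EH(z_s)+\int p_s\log p_s,\qquad \Sigma(\tau)=\mathcal F(\delta)-\mathcal F(\tau).
$$
Let $\mathcal C$ be the class of smooth functions whose derivatives of each order $\ge1$ are bounded.

**Proposition 3.1 (Speed limit).** Suppose that the components of $\nabla U$ lie in $\mathcal C$. For every initial point $z_0$, every $\varphi\in\mathcal C$ and every $\tau\ge4$,
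$$
\big(\tau\,\partial_\tau\mathbb E\varphi(z_\tau)\big)^2\le C(1+\kappa)\,\Sigma(\tau)\,\mathrm{Var}\,\varphi(z_\tau).
$$

The constant depends neither on the dimension nor on the higher derivatives of $U$. Bounding $\Sigma$ by the decrease of the loss gives the next result. Both are proved in Appendices A and B.

**Theorem 3.2 (Variance controls bias).** Let $f$ be $L$-smooth, let $\tau\ge4$, and put
$$D=\frac{2}{\alpha\sigma^2}\max\{f(\theta_0)-\mathbb Ef(\theta(t)),0\}.$$
For every unit vector $e$,
$$
\langle e,\mathrm{Bias}(t)\rangle^2\le C\,\frac{(1+\kappa)\,(D+\ell(\tau))}{\tau^2}\,\mathrm{Var}\langle e,m(t)\rangle. \tag{4}
$$

### 3.2 Losses with Bounded Gradient

**Theorem 3.3.**

(a) If $\|\nabla f\|\le G$ and $\tau\ge4$, then
$$
\|\mathrm{Bias}(t)\|\le C\sqrt{1+\kappa}\,(G+\rho)\Big(\frac{G}{\rho\sqrt\tau}+\frac{\sqrt{\ell(\tau)}}{\tau}\Big).
$$
For any fixed positive $L$ and $G$, the order $t^{-1/2}$ of $\mathcal B_G(t)$ as $t\to\infty$ is exact.

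(b) If $\kappa\le1$, $G\ge C\rho\sqrt d$ and $\tau\ge4+\log(1/\kappa)$, then
$$
\mathcal B_G(t)\asymp G\min\Big\{\kappa,\frac{G}{\rho\sqrt\tau}\Big\}.
$$

Thus the left side of (2) is always zero. In the regime of (b), its right side describes a transient that ends at $\tau\asymp G^2/(\kappa\rho)^2$.

Noise is necessary for this decay. If $\sigma=0$ and $f(\theta)=\sin\theta-2\theta$, the gradient keeps sweeping $[-3,-1]$ within time windows of bounded length. By Lemma 2.2, the bias then cannot tend to zero.

### 3.3 Losses Bounded Below

**Theorem 3.4.**

(a) If $f(\theta_0)-\inf f\le\Delta$ and $\tau\ge8$, then, with $S=\Gamma+\ell(\tau)$,
$$
\|\mathrm{Bias}(t)\|\le C\rho\,\frac{(1+\kappa)^{3/4}S^{5/4}}{\tau^{3/2}},\qquad
\|\mathbb E\,m(t)\|\le C\rho\,\frac{(1+\kappa)^{1/4}S^{3/4}}{\tau^{1/2}}.
$$

(b) If $d\ge1$, $\Gamma\ge C$ and $\tau\ge C\sqrt\Gamma\log\Gamma/\min\{\kappa,1\}$, then
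$$\mathcal B_\Delta(t)\ge c\rho\,\Gamma^{5/4}\tau^{-3/2}.$$

(c) If $d\ge3$, $\kappa\ge1$, $\Gamma\ge C_\kappa$ and $C_\kappa\sqrt\Gamma\log\Gamma\le\tau\le\Gamma/(C_\kappa\log\Gamma)$, then
$$\mathcal B_\Delta(t)\ge c\rho\,\kappa^{3/4}\Gamma^{5/4}\tau^{-3/2}.$$

Suppose that $\ell(\tau)\le\Gamma$, which allows times exponential in $\Gamma/d$. Then (a) is matched by (b) when $\kappa\le1$, and by (c) on its range. In the first case,
$$
\mathcal B_\Delta(t)\asymp\frac{\Delta^{5/4}}{(1-\beta)\,\alpha^{5/4}\,(\sigma t)^{3/2}}.
$$
On this range the worst-case bias *decreases* with the noise. The upper bounds of Theorems 3.3 and 3.4 are proved in Appendices B and C, and the lower bounds in Appendix D.

**Classical momentum.** The general SDE of [1] weights the stochastic gradient by $u\ge1-\beta$. Its momentum is $\frac u{1-\beta}\tilde m$, where $\tilde m$ solves (1) with learning rate $\frac{\alpha u}{1-\beta}$. Its bias is therefore the bias of $\tilde m$ plus $(\frac u{1-\beta}-1)\mathbb E\tilde m$.

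For bounded gradients, the worst asymptotic bias is thus exactly $(\frac u{1-\beta}-1)G$, attained by a linear loss. This is the last of the three terms in [1, Theorem 2.3]. For losses bounded below, Theorem 3.4(a) shows that this term also vanishes.

## 4. Worst-Case Examples

Each example consists of a *timer* followed by a *cliff*. In the units of (3), the timer moves the first coordinate at speed about $F$. It delivers most runs to a fixed position at time $\tau$, with a timing error $w$. The cliff then raises their speed to about $V\gg F$. This creates a bias of order $\rho V/w$ and uses a loss gap of order $F^2\tau+V^2w$. Splitting the budget $\Gamma$ evenly gives a bias of order $\rho\sqrt\Gamma\,w^{-3/2}$.

**The ramp.** A linear loss is a timer with $w\asymp\sqrt\tau/F\asymp\tau/\sqrt\Gamma$.

**The clock.** For large $\kappa$, we let the first coordinate drive a planar oscillator just below resonance. A run that speeds up moves closer to resonance and meets more drag. This divides the timing error by about $\sqrt\kappa$, while the loss used changes only by a constant factor.

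**Corollary 4.1.** For every $\kappa>0$ and $d\ge3$, there are losses and arbitrarily large times at which the two sides of (4) agree up to an absolute constant. In particular, the factor $1+\kappa$ has the optimal order.

## 5. Related Works

Diffusion models of stochastic optimization are developed in [3]. The bias bound of [1] follows the usual lag argument [4], which gives no decay at a constant learning rate. The lower bounds for momentum in [5] concern objectives that drift in time, whereas ours is fixed.

For overdamped dynamics, the thermodynamic uncertainty relation bounds precision by entropy production [6, 7]. The form closest to Proposition 3.1 is due to Koyuk and Seifert [8]. Pietzonka [9] showed that pendulum clocks violate the relation once inertia is present; see also [10, 11]. Our clock takes from [9] the idea of regulating a driven coordinate by an oscillator. Its mechanism, a rotor held by a resonance, is the classical Sommerfeld effect.

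General underdamped relations involve further quantities: dynamical activity [12], local acceleration and velocity fluctuations [13], or responses to changes of the system [14, 15]. The activity bound already suggests the order $t^{-1/2}$ for bounded forces, and qualitative decay is in the spirit of the zero–two law [19]. Proposition 3.1 concerns observables of the state and needs only a curvature bound. To our knowledge, this relation, the optimality of its curvature factor, and the worst-case rates in Table 1 are new.

Sun [16] obtains long-time derivative estimates for underdamped Langevin dynamics through resolvent bounds in $L^2$ of the Gibbs measure. Applied directly, an $L^2$ estimate pays for the norm of the initial density, which can be exponential in $\Gamma$. Our bounds are polynomial in $\Gamma$. The short-time inequalities in Lemma A.2 are of a known type [17, 18]. We reprove them, using the coupling method of Guillin and Wang [17], to track the dependence on $\kappa$.

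## 6. Discussion and Future Work

Two gaps remain in Theorem 3.4. For fixed parameters and $t\to\infty$, the bounds differ by a factor of order $(\log t)^{5/4}$. We also show that $\kappa^{3/4}$ is necessary only on the range in (c). The extremal losses depend on the time at which they are tested.

The bias of [1] is an average over runs. Its decay does not make the error $m(t)-\nabla f(\theta(t))$ of a single run small. Our results therefore do not assess SGDF. They show that a persistent bias in this sense cannot be the reason to prefer it to EMA in model (1). Discrete time and state-dependent noise are not covered.

## 7. Conclusion

In the diffusion model, the parameter-shift bias is transient on smooth losses that have bounded gradient or are bounded below. Its size is limited by how accurately the loss can keep time, and ramps and resonant clocks attain this limit on the stated ranges.

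# Appendix

## A. Smoothing and Entropy (Section 3.1 in main paper)

In Appendices A–C we assume that the components of $\nabla U$ lie in $\mathcal C$. This loses nothing for Theorems 3.2–3.4. Symmetric mollification at scale $\epsilon$ preserves $\kappa$, gradient bounds and lower bounds, and changes $U$ and $\nabla U$ uniformly by $O(\epsilon)$. By Grönwall's inequality it changes the paths uniformly by $O(\epsilon)$ on bounded time intervals. The inequalities therefore pass to the limit.

Let $P_s$ be the semigroup of (3), with generator
$$\mathcal L=v\cdot\nabla_x-(v+\nabla U)\cdot\nabla_v+\Delta_v.$$
We use three standard facts:

- The transition density $p_s(z,z')$ is smooth, by Hörmander's theorem.
- $P_s$ preserves $\mathcal C$, and $\partial_sP_s\varphi=P_s\mathcal L\varphi=\mathcal LP_s\varphi$ on $\mathcal C$.
- The random flow $z_0\mapsto z_s$ is a diffeomorphism with Jacobian $e^{-sd}$, since the noise is additive and the drift has divergence $-d$.

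Let $\mu=e^{-H}\mathrm dz$, which may have infinite mass, and let $\check z=(x,-v)$.

**Lemma A.1.** We have $\mathbb Ee^{H(z_s)}=e^{H(z_0)+sd}$, and
$$
\int_0^s\mathbb E|v_r|^2\mathrm dr=H(z_0)-\mathbb EH(z_s)+sd, \tag{5}
$$
$$
e^{-H(z)}p_s(z,z')=e^{-H(z')}p_s(\check z',\check z). \tag{6}
$$
In particular, $\mu$ is invariant.

*Proof.* Itô's formula gives $\mathrm dH=(d-|v|^2)\mathrm ds+\sqrt2\,v\cdot\mathrm dB$, and hence (5). It also shows that $e^{H(z_s)-H(z_0)-sd}$ is the Girsanov density that changes the friction term from $-v$ to $+v$. This density is a martingale because both equations have Lipschitz drift.

The changed equation thus has kernel $p_s(z,z')e^{H(z')-H(z)-sd}$. Reversing time and velocity turns it into (3). Its flow has Jacobian $e^{sd}$, so by a change of variables its kernel also equals $e^{-sd}p_s(\check z',\check z)$. This proves (6). ∎

Put $|\nabla\varphi|_*^2=\delta^2|\nabla_x\varphi|^2+|\nabla_v\varphi|^2$.

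**Lemma A.2.**

(i) For $\varphi\in\mathcal C$, we have $|\nabla P_\delta\varphi|_*^2\le\frac C\delta\big(P_\delta\varphi^2-(P_\delta\varphi)^2\big)$.

(ii) For $h\ge0$, wherever $P_\delta h$ is positive and differentiable,
$$\frac{|\nabla P_\delta h|_*^2}{P_\delta h}\le\frac C\delta\big(P_\delta(h\log h)-P_\delta h\log P_\delta h\big).$$

(iii) For every $z$, we have $\int p_\delta(z,z')^2\,\mathrm dz'\le(C/\delta^2)^d$.

*Proof.* Let $z'=z+(a,b)$. Let $\xi$ be the cubic with $\xi(0)=a$, $\xi'(0)=b$ and $\xi(\delta)=\xi'(\delta)=0$. On $[0,\delta]$ it satisfies $|\xi^{(j)}|\le C\delta^{-j}(|a|+\delta|b|)$.

If $(x,v)$ solves (3) from $z$, then $(x+\xi,v+\xi')$ solves (3) from $z'$ with $B$ replaced by $B+\int\psi$, where
$$
\sqrt2\,\psi=\xi''+\xi'+\nabla U(x+\xi)-\nabla U(x).
$$
Since $\kappa\le\delta^{-2}$ and $\delta\le1$, we have the deterministic bound
$$
\int_0^\delta|\psi|^2\le\Lambda:=\frac C\delta\Big(\frac{|a|^2}{\delta^2}+|b|^2\Big).
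$$
Let $M=\int_0^\delta\psi\cdot\mathrm dB$ and $R=\exp(-M-\frac12\int_0^\delta|\psi|^2)$. The two solutions meet at time $\delta$, so Girsanov's theorem gives $P_\delta\varphi(z')=\mathbb E[R\varphi(z_\delta)]$. Moreover, $\mathbb ER=1$, $\mathbb ER^2\le e^\Lambda$, and $\mathbb Ee^{rM}\le e^{r^2\Lambda/2}$ for all $r$.

For (i), Cauchy–Schwarz gives $|P_\delta\varphi(z')-P_\delta\varphi(z)|^2\le(e^\Lambda-1)\mathrm{Var}\,\varphi(z_\delta)$. Let $z'\to z$ in every direction.

For (ii), let $Q$ be the measure with density $h(z_\delta)/P_\delta h(z)$, and let $K$ be its relative entropy. We may assume $K<\infty$. The entropy inequality gives
$$\mathbb E_QM\le\inf_{r>0}(K/r+r\Lambda/2)=\sqrt{2\Lambda K}.$$
By Jensen's inequality,
$$
\log P_\delta h(z')-\log P_\delta h(z)=\log\mathbb E_QR\ge-\sqrt{2\Lambda K}-\Lambda/2.
$$
Letting $z'\to z$ gives $|\nabla\log P_\delta h|_*^2\le CK/\delta$, which is (ii).

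For (iii), integrate $e^{-\Lambda}(P_\delta\varphi(z'))^2\le P_\delta\varphi^2(z)$ over $z$. This gives $(c\delta^2)^d(P_\delta\varphi(z'))^2\le e^{\delta d}\int\varphi^2$, and (iii) follows by duality. ∎

Let $h_s=p_se^H$, so that $\mathcal F(s)=\int h_s\log h_s\,\mathrm d\mu$. For $s\ge\delta$ this integral converges absolutely. Indeed, $p_s\in L^2$ by (iii) and convexity, $p_s$ has finite second moments, and $H$ grows at most quadratically. Define
$$J(s)=\int_{\{h_s>0\}}\frac{|\nabla h_s|_*^2}{h_s}\,\mathrm d\mu.$$
Since $h_s$ is smooth and nonnegative, $\nabla h_s=0$ wherever $h_s=0$.

**Lemma A.3.** Let $\tau\ge2$ and $D=\max\{H(z_0)-\mathbb EU(x_\tau),0\}$. Then
$$
\int_{2\delta}^\tau J(s)\,\mathrm ds\le C\,\Sigma(\tau),\qquad \Sigma(\tau)\le C\,(D+\ell(\tau)).
$$

*Proof.* By (6), $h_{s+r}$ is obtained from $h_s$ by flipping the velocity, applying $P_r$, and flipping back. This Markov operator preserves $\mu$, so $\mathcal F$ is nonincreasing. Integrating Lemma A.2(ii) against $\mu$ gives
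$$J(s)\le\frac C\delta\big(\mathcal F(s-\delta)-\mathcal F(s)\big)\qquad(s\ge2\delta).$$
The bracket integrates over $[2\delta,\tau]$ to $\int_\delta^{2\delta}\mathcal F-\int_{\tau-\delta}^\tau\mathcal F\le\delta\Sigma(\tau)$. This proves the first claim.

By (5), Lemma A.2(iii) and the inequality $\int p\log p\le\log\int p^2$,
$$\mathcal F(\delta)\le H(z_0)+d\log(C/\delta^2).$$
By (5) and Cauchy–Schwarz, $\mathbb E|x_\tau-x_0|^2\le r^2:=\tau(D+\tau d)$. Let $q$ be the density of $\mathcal N(x_0,\frac{r^2}dI)\otimes\mathcal N(0,I)$. Since $\int p_\tau\log p_\tau\ge\int p_\tau\log q$,
$$
\mathcal F(\tau)\ge\mathbb EU(x_\tau)-Cd-\tfrac d2\log(r^2/d).
$$
Finally, $\frac d2\log(r^2/d)\le d\log\tau+D$. Subtracting proves the second claim. ∎

## B. The Speed Limit (Proposition 3.1 and Theorems 3.2–3.3 in main paper)

**Proof of Proposition 3.1.** The generator has the divergence form
$$
e^{-H}\mathcal L\varphi=\mathrm{div}_x\big(e^{-H}\nabla_v\varphi\big)+\mathrm{div}_v\big(e^{-H}(\nabla_v\varphi-\nabla_x\varphi)\big).
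$$
For $\varphi\in\mathcal C$ and $s\ge2\delta$, integration by parts gives
$$
\mathbb E\,\mathcal L\varphi(z_s)=-\int\big[\nabla_xh_s\cdot\nabla_v\varphi+\nabla_vh_s\cdot(\nabla_v\varphi-\nabla_x\varphi)\big]\mathrm d\mu. \tag{7}
$$
The integral converges because $J(s)<\infty$ and $\nabla\varphi$ is bounded. A smooth cutoff at radius $n$ contributes an error of at most $C\|\nabla\varphi\|_\infty/n$, so there is no boundary term. The integrand is at most $\frac2\delta|\nabla h_s|_*|\nabla\varphi|_*$ in absolute value.

Put $\varphi_s=P_{\tau-s}\varphi$ and $b=\partial_\tau\mathbb E\varphi(z_\tau)$. Then $b=\mathbb E\,\mathcal L\varphi_s(z_s)$ for *every* $s\in[0,\tau]$. Hence (7) gives, for $s\in[2\delta,\tau]$,
$$
|b|\le\frac2\delta\,J(s)^{1/2}\big(\mathbb E|\nabla\varphi_s|_*^2(z_s)\big)^{1/2}. \tag{8}
$$

The process $\varphi_s(z_s)$ is a martingale, so its variance $\mathcal V(s)$ is nondecreasing. Since $\varphi_s=P_\delta\varphi_{s+\delta}$, Lemma A.2(i) gives
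$$
\int_0^{\tau-\delta}\mathbb E|\nabla\varphi_s|_*^2(z_s)\,\mathrm ds\le\frac C\delta\int_0^{\tau-\delta}\big(\mathcal V(s+\delta)-\mathcal V(s)\big)\mathrm ds\le C\,\mathcal V(\tau).
$$
Integrate (8) over $[2\delta,\tau-\delta]$, an interval of length at least $\tau/4$. Cauchy–Schwarz and Lemma A.3 give $\tau|b|\le C\delta^{-1}\sqrt{\Sigma(\tau)\mathcal V(\tau)}$. ∎

**Proof of Theorem 3.2.** Take $\varphi=e\cdot v$ and apply Lemma A.3. The two definitions of $D$ agree because $v_0=0$. ∎

**Proof of the upper bounds in Theorem 3.3.** Let $g=G/\rho$, so that $|\nabla U|\le g$. Variation of constants gives
$$
v_s=-\int_0^se^{r-s}\nabla U(x_r)\,\mathrm dr+\sqrt2\int_0^se^{r-s}\,\mathrm dB_r. \tag{9}
$$
Therefore
$$\mathrm{Var}(e\cdot v_s)\le(g+1)^2,\qquad \mathbb E|v_s|\le g+\sqrt d,\qquad \mathbb E|x_\tau-x_0|\le g\tau+\sqrt{2\tau d}.$$
The last bound gives $D\le2g^2\tau+d$, and (4) gives the inequality in (a).

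Under the hypotheses of (b), $\ell(\tau)\le g^2\tau$, so (a) bounds the bias by $CGg/\sqrt\tau$. The lag argument of [1], applied to (9), also gives
$$
|\mathbb E[v_\tau+\nabla U(x_\tau)]|\le ge^{-\tau}+\kappa\int_0^\tau e^{r-\tau}\,\mathbb E|x_\tau-x_r|\,\mathrm dr\le ge^{-\tau}+\kappa(g+\sqrt d)\le3\kappa g.
$$
Both bounds persist at all later times. ∎

## C. Losses Bounded Below (Theorem 3.4(a) in main paper)

Normalize $U\ge0$ and put $S(z,\tau)=H(z)+\ell(\tau)$. For $\tau\ge2$ we have $S(z,\tau)\ge d$, and Lemma A.3 gives $\Sigma(\tau)\le CS(z_0,\tau)$.

**Lemma C.1.** For $\tau\ge2$, we have $\mathbb EH(z_\tau)^2\le CS(z_0,\tau)^2$.

*Proof.* Write $S=S(z_0,\tau)$. Like $\mathcal F$, the integral $\int h_s^{3/2}\mathrm d\mu$ is nonincreasing in $s$. By Lemmas A.1 and A.2(iii),
$$
\mathbb E\,h_\tau(z_\tau)^{1/2}\le\int p_\delta^{3/2}e^{H/2}\le\Big(\int p_\delta^2\Big)^{1/2}\big(\mathbb Ee^{H(z_\delta)}\big)^{1/2}\le e^{CS}. \tag{10}
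$$
Let $r^2=\tau(H(z_0)+\tau d)$, which is at least $\mathbb E|x_\tau-x_0|^2$. Define the probability density
$$q(z)=Z^{-1}\big(1+|x-x_0|/r\big)^{-d-1}e^{-|v|^2/4}.$$
Here $Z=(4\pi)^{d/2}r^d\omega_d$, where $\omega_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball. Thus $\log Z\le CS$. At $z=z_\tau$, almost surely,
$$
\frac H2\le H-\frac{|v|^2}4=\log h_\tau+\log\frac q{p_\tau}+\log Z+(d+1)\log\Big(1+\frac{|x-x_0|}r\Big).
$$
The positive part of each term on the right has $L^2$ norm at most $CS$. For the first two terms this follows from Markov's inequality, using (10) and $\mathbb E[q/p_\tau]\le1$. For the last it follows from $\log(1+y)\le y$. ∎

**Proof of Theorem 3.4(a).** We apply the speed limit to the *future mean* of the velocity, which has a much smaller variance than the velocity itself. Let $a_\tau(z)=\mathbb E[v_\tau\mid z_0=z]$. For $N\ge16$, define
$$
K_N=\sup_{z,\ 2\le\tau\le N}\frac{\delta\tau\,|a_\tau(z)|^2}{S(z,\tau)^{3/2}}.
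$$
Lemma C.1 gives $|a_\tau(z)|^2\le CS(z,\tau)$. Hence $K_N<\infty$, and times $\tau\le16$ contribute at most $C$ to the supremum. Below, $S=S(z,\tau)$.

*Bounding the derivative.* For $8\le\tau\le N$, apply Proposition 3.1 at time $\tau/2$ to $\varphi=e\cdot a_{\tau/2}\in\mathcal C$. By Lemma C.1,
$$
\mathrm{Var}\,\varphi(z_{\tau/2})\le\frac{2K_N}{\delta\tau}\,\mathbb ES(z_{\tau/2},\tau/2)^{3/2}\le\frac{CK_NS^{3/2}}{\delta\tau}.
$$
Since $P_r\varphi=e\cdot a_{r+\tau/2}$, we obtain
$$
|\partial_\tau a_\tau(z)|^2\le\frac{CK_NS^{5/2}}{(\delta\tau)^3}. \tag{11}
$$

*Bounding the time integral.* Taking $\varphi=e\cdot x$ in (7) gives $|a_s(z)|^2\le J(s)$. Thus $\int_2^\tau|a_s(z)|^2\mathrm ds\le CS$.

*Combining the bounds.* Let $16\le\tau\le N$, and suppose $A=|a_\tau(z)|>0$. By (11), the map $s\mapsto a_s(z)$ is $\Lambda$-Lipschitz on $[\tau/2,\tau]$, with $\Lambda^2=CK_NS^{5/2}/(\delta\tau)^3$. So $|a_s(z)|\ge A/2$ on an interval of length $\min\{\tau/2,A/(2\Lambda)\}$.

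The integral bound now forces either $A^2\le CS/\tau$ or $A^3\le CS\Lambda$. In the second case, $A^2\le CK_N^{1/3}S^{3/2}/(\delta\tau)$. Taking suprema gives
$$K_N\le C+CK_N^{1/3}.$$
Hence $K_N\le C$ for all $N$. Since $H(z_0)\le\Gamma$ when $\inf U=0$, this bound and (11) are the two claims. Both bounds in the theorem decrease in $\tau$. ∎

## D. Lower Bounds (Section 4 in main paper)

In this appendix, $x$ denotes the first position coordinate and $y$ the remaining ones. The process starts at rest at the origin. Write $x=A+N$, where
$$\ddot A+\dot A=-\partial_xU,\qquad \dot N+N=\sqrt2\,B,\qquad A_0=\dot A_0=N_0=0,$$
and $B$ is the first noise coordinate. Then $\mathbb E\dot x=\mathbb E\dot A$. Also $\mathbb E\dot N_s^2\le1$, and solving the equation for $N$ from time $r$ gives
$$
|N_s-N_r|\le|\dot N_r|+\sqrt2\max_{r\le r'\le s}|B_{r'}-B_r|. \tag{12}
$$

**Definition D.1.** Let $\tau\ge1$. A $\frac\kappa2$-smooth potential $U_0$ is an *$(F,w,\tau)$-timer* if:

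1. $F/2\le-\partial_xU_0\le2F$ everywhere, and $U_0(0,y)\ge U_0(0,0)$ for all $y$;
2. for some deterministic $X\in[0,4Fτ]$, with probability at least $0.99$,
$$\max_{s\le\tau}x_s\le X\le x_\tau+Fw.$$

### D.1 The Cliff

**Lemma D.2.** Let $U_0$ be an $(F,w,\tau)$-timer, and let $k=\min\{\kappa,1\}/2$. Suppose that
$$V\ge20F,\qquad kw\ge\log(V/F),\qquad F^2w\ge C.$$
Then adding a function of $x$ to $U_0$ gives a $\kappa$-smooth potential $U$ such that
$$|\partial_xU|\le2V,\qquad U(0)-\inf U\le C(F^2\tau+V^2w),$$
and $\partial_s\mathbb E\dot x_s\ge V/(70w)$ at some $s\in[\tau,\tau+20w]$.

*Proof.* Put $X'=X+30Vw$ and $U=U_0-\int_0^xj$, where
$$
j(x)=\max\big\{-2F,\ \min\{k(x-X)_+,\ V,\ V-k(x-X')\}\big\}.
$$
The function $j$ is $k$-Lipschitz. The force $-\partial_xU$ has absolute value at most $1.1V$. It lies in $[F/2,2F]$ for $x\le X$, and it is nonpositive for $x\ge X+32Vw$, since $kw\ge1$. This proves the two bounds on $U$.

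On the timer event, the paths for $U$ and $U_0$ agree until time $\tau$. Hence
$$\mathbb E\dot A_\tau\le2F+0.01\cdot2V\le0.12V.$$

By (12), $w\ge1$ and $F^2w\ge C$, with probability at least $0.99$ we have $|N_s-N_\tau|\le Fw$ on $[\tau,\tau+20w]$. Work on the intersection of the two events, up to time $\tau+20w$. There $x_s\le X+22Vw+Fw<X'$, so the force is at least
$$F/2+\min\{k(x_s-X)_+,V\}.$$
In particular the force is positive. If it is at least $\phi$ throughout $[s-1,s]$, then $\dot A_s\ge\phi/2$.

For $s\ge\tau$, the function $Y_s=A_s-A_\tau-2Fw$ is increasing and satisfies $Y_s\le x_s-X$. Since $\dot A\ge F/4$, we have $Y_{\tau+12w}\ge Fw\ge F/k$.

If $Y_s\ge a$ with $0<ka\le V$, the force is at least $ka$ from time $s$ on. Hence $Y_{s+3/k}\ge2a$. After $\lceil\log_2(V/F)\rceil$ such doublings, which take time at most $6w$, the force is at least $V$. Thus $\dot A_{\tau+20w}\ge V/2$ on our event, and
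$$\mathbb E\dot A_{\tau+20w}\ge0.98\cdot V/2-0.02\cdot2V=0.45V.$$
The mean value theorem finishes the proof. ∎

### D.2 The Ramp

**Lemma D.3.** If $F\sqrt\tau\ge C$ and $w\ge C\sqrt\tau/F$, then $U_0=-Fx$ is an $(F,w,\tau)$-timer.

*Proof.* Here $A_s=F(s-1+e^{-s})$ is deterministic and increasing. By (12), $\max_{s\le\tau}|N_s|\le C_1\sqrt\tau$ with probability at least $0.99$, for an absolute constant $C_1$. Take $X=A_\tau+C_1\sqrt\tau$. ∎

### D.3 The Clock

**Lemma D.4.** Let $d\ge3$ and $\kappa\ge C$. An $(F,w,\tau)$-timer exists whenever
$$\tau\ge C_\kappa,\qquad F^2\ge C_\kappa\log\tau,\qquad w\ge\frac{C\sqrt\tau}{F\sqrt\kappa}.$$

*Proof.* The potential depends on $x$ and on two further coordinates, written as $y\in\mathbb C$. Put
$$\Omega=\frac{\sqrt\kappa}2,\qquad a=\frac18,\qquad \eta_*=\frac{a}{(1+i)\Omega}.$$

**Step 1: the potential.** Fix a smooth function $\gamma$ with values in $[1,5/4]$, such that $\gamma-1$ is supported in $(0,3)$ and $\int e^s(\gamma(s)-1)\mathrm ds=1$. The solution of $\ddot\xi+\dot\xi=\gamma$ from rest is strictly increasing and has $\dot\xi=1$ for $s\ge3$. Let $b=\gamma\circ\xi^{-1}$ on $x>0$, and $b=1$ elsewhere.

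Fix a smooth $\psi:\mathbb R\to[0,1]$ whose first four derivatives are bounded by $1$, with $\psi=0$ for $x\le\xi(3)$ and $\psi=1$ beyond some $x_1$. Define $y_*(x)=\eta_*\psi(x)e^{i\Omega x}$ and
$$
\Psi=y_*''+y_*'+(\Omega^2+\Omega)y_*=ae^{i\Omega x}\Big(\psi+\frac{(1+2i\Omega)\psi'+\psi''}{(1+i)\Omega}\Big).
$$
Then $|\Psi'|\le8a\Omega$, and $|\Psi^{(n)}|\le C\Omega^n$ for $n\le2$.

Fix a smooth, compactly supported $\chi_0:\mathbb C\to\mathbb C$ that equals the identity on the unit disc and satisfies $|\chi_0|\le2$. Put $\chi(y)=\frac a\Omega\chi_0(\Omega y/a)$ and $\Theta(x,y)=\mathrm{Re}\big(\overline{\chi(y)}\,\Psi'(x)\big)$. Then $|\Theta|\le16a^2=1/4$. Define
$$
U_1(x,y)=\frac{\Omega^2+\Omega}2|y|^2-\mathrm{Re}\big(\overline{\chi(y)}\,\Psi(x)\big)-\int_0^x\big[b(r)-\Theta(r,y_*(r))\big]\mathrm dr.
$$

The Hessian of $U_1$ has norm at most $\Omega^2+C\Omega\le\kappa/2$. The force $-\partial_xU_1$ lies in $[1/2,7/4]$, and $U_1(0,y)\ge U_1(0,0)$. By construction, $(\xi,y_*(\xi))$ is the noiseless trajectory from rest.

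Take $U_0(x,y)=F^2U_1(x/F,y/F)$. It is $\frac\kappa2$-smooth and satisfies condition 1. After positions and velocities are divided by $F$, its dynamics is that of $U_1$ with noise amplitude $\epsilon=\sqrt2/F$. We use these units until the end of the proof.

**Step 2: linear stability.** Put $\eta=ye^{-i\Omega x}$ and $\nu=\dot ye^{-i\Omega x}$. While $x\ge x_1$ and $|\eta|\le a/\Omega$,
$$
\begin{aligned}
\mathrm d\eta&=(\nu-i\Omega\dot x\eta)\,\mathrm ds,\\
\mathrm d\nu&=\big(a-\nu-(\Omega^2+\Omega)\eta-i\Omega\dot x\nu\big)\mathrm ds+\epsilon\,\mathrm d\tilde B,\\
\mathrm d\dot x&=\big(1-\dot x+a\Omega\,\mathrm{Im}(\eta-\eta_*)\big)\mathrm ds+\epsilon\,\mathrm dB.
\end{aligned}
$$
Here $\tilde B$ is obtained by rotating the noise increments of $y$. By Lévy's characterization, $(\tilde B,B)$ is a standard Brownian motion in $\mathbb R^3$.

The vector $Z=(\eta-\eta_*,\ \nu-i\Omega\eta_*,\ \dot x-1)\in\mathbb C^2\times\mathbb R$ therefore satisfies
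$$
\mathrm dZ=(MZ+R(Z))\,\mathrm ds+\epsilon\,(0,\mathrm d\tilde B,\mathrm dB). \tag{13}
$$
The real-linear map $M$ and the homogeneous quadratic map $R$ depend only on $\Omega$.

Let $\lambda$ be real and $\zeta=\lambda^2+\lambda$. Eliminating $Z_2$ from $(\lambda-M)Z=(0,k_2,k_3)$ gives
$$
\begin{aligned}
\big(\zeta+\Omega+i\Omega(2\lambda+1)\big)Z_1&=k_2-\tfrac a2(1+i)(\lambda+1+2i\Omega)Z_3,\\
(\lambda+1)Z_3&=k_3+a\Omega\,\mathrm{Im}Z_1.
\end{aligned} \tag{14}
$$
The real $4\times4$ block acting on $(Z_1,Z_2)$ has determinant $(\zeta+\Omega)^2+\Omega^2(4\zeta+1)$. Expanding shows that
$$
\mathrm{Im}\Big[(1+i)(\lambda+1+2i\Omega)\big(\zeta+\Omega-i\Omega(2\lambda+1)\big)\Big]=(\lambda+1)(\zeta+4\Omega^2).
$$
The Schur complement formula now gives the polynomial identity
$$
\det(\lambda-M)=(\lambda+1)\Big[\zeta^2+\big(4\Omega^2+2\Omega+\tfrac12a^2\Omega\big)\zeta+2\Omega^2+2a^2\Omega^3\Big].
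$$
The quadratic in $\zeta$ has positive coefficients, and it has positive discriminant for $\Omega\ge1$. Its roots are thus real and negative. For $\zeta<0$, both solutions of $\lambda^2+\lambda=\zeta$ have negative real part. Hence $e^{sM}$ decays exponentially.

Setting $\lambda=0$ in (14) gives the response of the speed to a constant force:
$$
\big|\big(M^{-1}(0,k_2,k_3)\big)_3\big|=\frac{|k_3+a\,\mathrm{Im}(k_2/(1+i))|}{1+a^2\Omega}\le\frac C\Omega\,|(k_2,k_3)|. \tag{15}
$$

**Step 3: the clock stays locked.** Let $K$ denote constants that depend only on $\Omega$. Let $s_1$ satisfy $\xi(s_1)=x_1+1$. By Grönwall's inequality, with probability at least $0.999$ the state stays within $K\epsilon$ of the noiseless trajectory on $[0,s_1]$. For large $F$, this gives $x_{s_1}\ge x_1$ and $|Z_{s_1}|\le K\epsilon$.

Let $r\le a/(4\Omega)$ be a small radius, to be chosen depending only on $\Omega$. Let $\hat Z$ solve (13) from $Z_{s_1}$, with $R$ composed with the projection onto the ball of radius $r$. The new nonlinearity vanishes at zero and is $Kr$-Lipschitz. For small $r$, variation of constants gives
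$$
\sup_{[s_1,\tau]}|\hat Z|\le K|Z_{s_1}|+K\epsilon\sup_{[s_1,\tau]}|O|,\qquad O_s=\int_{s_1}^se^{(s-s')M}(0,\mathrm d\tilde B_{s'},\mathrm dB_{s'}).
$$
The suprema of the stable Gaussian process $O$ over unit intervals are uniformly sub-Gaussian. Hence $\mathbb E\sup|O|\le K\sqrt{\log\tau}$.

Since $F^2\ge C_\kappa\log\tau$, with probability at least $0.998$ the first event holds and $\sup|\hat Z|<r$. Inside this ball, $|\eta|<a/\Omega$ and $1/2\le\dot x\le3/2$. On this event, therefore, $Z=\hat Z$ up to time $\tau$. For $\tau\ge C_\kappa$ we also have $\max_{s\le\tau}x_s=x_\tau\le2\tau$, and
$$x_\tau=x_{s_1}+\tau-s_1+I,\qquad I=\int_{s_1}^\tau\hat Z_3\,\mathrm ds.$$

**Step 4: the timing error.** Change the initial value of $\hat Z$ by $\Xi_{s_1}$, and change the driving path by $\int k$, where $k=(0,k_2,k_3)\in L^2[s_1,\tau]$. The change $\Xi$ of the solution satisfies
$$\dot\Xi=M\Xi+e+\epsilon k,\qquad |e|\le Kr|\Xi|.$$
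For small $r$, Young's convolution inequality gives $\|\Xi\|_2+\|\Xi\|_\infty\le K(|\Xi_{s_1}|+\epsilon\|k\|_2)$. Integrating the equation gives
$$\int\Xi=M^{-1}\Big(\Xi_\tau-\Xi_{s_1}-\int e-\epsilon\int k\Big).$$
By (15) and Cauchy–Schwarz, the change in $I$ is at most
$$
\frac{C\sqrt\tau}\Omega\,\epsilon\|k\|_2+K(1+r\sqrt\tau)\big(|\Xi_{s_1}|+\epsilon\|k\|_2\big). \tag{16}
$$
The constants $K$ do not depend on $r$. By taking $r$ small and then $\tau\ge C_\kappa$, we can make $K(1+r\sqrt\tau)$ smaller than any prescribed multiple of $\sqrt\tau$, where the multiple may depend on $\Omega$.

The Gaussian Poincaré inequality [20, Ch. 5] states that a Brownian functional which changes by at most $\Lambda\|k\|_2$ under every shift $\int k$ has variance at most $\Lambda^2$. Let $I_0$ be the value of $I$ when $\hat Z$ starts from zero. By (16),
$$\mathrm{Var}\,I_0\le C\epsilon^2\tau/\Omega^2.$$
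On the event of Step 3, (16) also gives $|I-I_0|+|x_{s_1}-\xi(s_1)|\le\epsilon\sqrt\tau/\Omega$.

By Chebyshev's inequality, with probability at least $0.99$ that event holds and $x_\tau$ lies in a deterministic interval of length $C\epsilon\sqrt\tau/\Omega$. Multiply by $F$, and let $X$ be the right endpoint. The interval now has length $C\sqrt{\tau/\kappa}\le Fw$, and $0\le X\le4F\tau$. This is condition 2. ∎

### D.4 Choice of Parameters

**Lower bounds in Theorem 3.3.** Let $g=G/\rho$. Use the ramp with
$$V=g/2,\qquad F=g/40,\qquad w=C\max\Big\{\frac{\sqrt\tau}g,\frac1{\min\{\kappa,1\}}\Big\}.$$
Lemmas D.2 and D.3 apply as soon as $g\sqrt\tau\ge C$. This holds under the hypotheses of (b), and for any fixed $g>0$ once $\tau$ is large. The resulting potential depends only on $x$ and has $|\nabla U|\le g$. At some time after $\tau$, its bias is at least
$$\frac{\rho V}{70w}\ge cG\min\Big\{1,\kappa,\frac g{\sqrt\tau}\Big\}.$$
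This proves the lower bound in (b) and the last claim of (a). ∎

**Theorem 3.4(b) and (c).** Put $q=1$ for the ramp and $q=\sqrt\kappa$ for the clock. Choose
$$
F^2=\frac{c\,\Gamma}\tau,\qquad w=\frac{C\sqrt\tau}{qF}\asymp\frac{\tau}{q\sqrt\Gamma},\qquad V^2=\frac{c\,\Gamma}w,
$$
with $c$ small enough that the loss gap in Lemma D.2 is at most $\Gamma$. Then
$$(V/F)^2=\tau/w\asymp q\sqrt\Gamma,\qquad F^2w\asymp\sqrt\Gamma/q,\qquad F\sqrt\tau\asymp\sqrt\Gamma.$$
The hypotheses of the lemmas follow from those of the theorem:

- The lower bounds on $\Gamma$ give $V\ge20F$, $F^2w\ge C$ and $F\sqrt\tau\ge C$.
- The lower bounds on $\tau$ give $kw\ge\log(V/F)$, and in (c) also $\tau\ge C_\kappa$.
- The upper bound on $\tau$ in (c) gives $F^2\ge C_\kappa\log\tau$.

Since $20w\le\tau$, at some time in $[\tau,2\tau]$ the bias is at least
$$
\frac{\rho V}{70w}\asymp\rho\sqrt\Gamma\,w^{-3/2}\asymp\rho\,q^{3/2}\,\Gamma^{5/4}\tau^{-3/2}.
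$$
This proves (b), and it proves (c) for $\kappa\ge C$. For $1\le\kappa\le C$, (c) follows from (b). ∎

**Corollary 4.1.** In the preceding construction, take $\tau=\Gamma^{3/4}$ and let $\Gamma\to\infty$. Use the clock if $\kappa\ge C$ and the ramp otherwise, so that $q^2\asymp1+\kappa$. For large $\Gamma$, all the hypotheses hold, $V\ge1$, and $D+\ell(2\tau)\le2\Gamma$. By (9), $\mathrm{Var}\,\dot x_s\le(2V+1)^2$.

Take $e$ to be the first coordinate vector, and evaluate (4) at the time given by Lemma D.2. Its right side is at most $C\rho^2V^2(1+\kappa)\Gamma/\tau^2$. Its left side is at least $(\rho V/(70w))^2$, which has the same order. ∎
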